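# POLYNOMIAL OPTIMAL CONTROL PROBLEMS WITH NO COMPUTABLE ERROR ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Counter machines are embedded in one control-affine system on $R^9$ with a bounded scalar control and rational polynomial data. For this system, it is undecidable whether a rational point can be steered to the origin in unit time, and the minimum time can be noncomputable. For a suitable rational initial state, an associated free-endpoint problem, nonconvex in the control, satisfies the hypotheses of the Hager–Dontchev estimate for Euler's method on all fine meshes, yet its unique solution is not computable. The optimal value of this problem is a computable function of the initial state, but finding it to a prescribed number of digits is PSPACE-complete.

## 1. Introduction.

This paper shows that the discretization error in an optimal control problem need not have any computable bound that tends to zero, even when the data are polynomials with rational coefficients and the control is scalar.

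Convergence of discrete optimal values goes back to Budak *et al.* [5] and Cullum [7], and Mordukhovich [16] characterizes it by stability under relaxation. The general theorems of this kind are qualitative. For coercive problems with a convex control constraint, Hager and Dontchev [12] bound the mesh-point error of Euler's method by $O(h+\tau(u^*;h))$. Here $\tau$ is the averaged modulus of smoothness of the optimal control, which tends to zero whenever $u^*$ is Riemann integrable. More regular solutions give second-order [9] or spectral [13] convergence. In each case the rate is expressed through the unknown solution. One would like to obtain it from the data, as is possible for differential equations: a fixed polynomial equation, on a fixed time interval and in a bounded region, can be solved to $k$ digits in time polynomial in $k$ [18].

We construct a single polynomial system $\dot z=f_0(z)+uf_1(z)$, with $|u|\le1$ and $z\in R^9$, for which this fails in three ways.

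* With the origin as target, reachability from rational points is undecidable, even in unit time. We determine exactly which numbers occur as minimum times, and some of them are not computable (Theorem 2).
* With a free endpoint, one additional state, and a polynomial cost that is nonconvex in $u$, the solution can be unique, coercive and Riemann integrable without being computable (Theorem 3).
* The optimal value of the free-endpoint problem is always computable. However, it cannot be found from the initial state in time polynomial in the number of digits unless P = PSPACE. Without any complexity assumption, piecewise polynomial controls cannot attain it with better than algebraic accuracy, uniformly over initial states in the unit ball, however the mesh and the degrees are adapted (Theorem 4).

The undecidability results known to us rely on features that are absent here; see [3] for a survey. Graça, Campagnolo and Buescu [11] simulate Turing machines by polynomial differential equations over unbounded time. Bondar and Pechen [4] use control sequences of unbounded length, and Denef and Lipshitz [8] use implicit differential equations. Asarin, Maler and Pnueli [2] use discontinuous vector fields. The idea of shrinking a computation so that infinitely many steps fit into finite time is taken from Asarin and Maler [1], who also work with discontinuous fields. Hiding a noncomputable quantity in small, fast oscillations is an idea of Myhill [17]. In complexity theory, Sontag [21] proves hardness of controllability when the dimension is part of the input, and Kawamura [14] proves PSPACE-completeness for differential equations whose right side is merely Lipschitz. In our setting the polynomials and the dimension are fixed, the states and the horizon are bounded, and there is one input. The optimal controls that we construct have a single convergent sequence of switching times, as in Fuller's example [10].

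A real number is *computable* if an algorithm approximates it to any prescribed accuracy. It is *left-computable* if it is the limit of a computable nondecreasing sequence of rationals. There are left-computable numbers in $(0,1)$ that are not computable [22]. A *computable rate* is a computable sequence of positive rationals that tends to zero. We use four standard facts [20]: the undecidability of halting, the recursion theorem, the existence of PSPACE-complete languages, and Savitch's theorem that nondeterministic polynomial space equals PSPACE.

## 2. Abstract result.

A *counter graph* is a finite directed graph with vertex set $\mathcal V$, nonempty edge set $\mathcal E$, and no edge from a vertex to itself. An edge $e$ leads from $e^-$ to $e^+$. It carries a rational *factor* $\rho_e\in(0,1]$ and an *increment* $\Delta_e\in Z^4$. Each vertex $v$ carries a set $\Gamma_v\subset\{1,2,3,4\}$ of *tests*.

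A *configuration* is a triple $(v,s,c)$, with scale $s>0$ and counters $c\in R^4$, such that $c_i=0$ for $i\in\Gamma_v$. Given an integer $D$ and numbers $\ell_e>0$, a *step* along $e$ is a transition between configurations of the form

$$(e^-,s,c)\ \longrightarrow\ (e^+,\ \rho_es,\ c+s^D\Delta_e).$$

Its duration is $\ell_es$. A *run* is a finite or infinite sequence of consecutive steps.

We realize runs as trajectories of a system

$$\dot z=f(z,u)=f_0(z)+uf_1(z),\qquad |u|\le1,\qquad z\in R^9. \tag{1}$$

The system is called *triangular* if each component of $f_0$ and $f_1$ is a polynomial, with rational coefficients, in the preceding components of $z$. Controls are measurable and are identified when they agree almost everywhere. We write $\operatorname{Var}u$ for the least total variation of a representative. The letter $C$ denotes constants that depend only on the system, unless stated otherwise.

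THEOREM 1. *Given a graph and its factors, there are an odd integer $D\ge3$ and rationals $\ell_e>0$, $a_v$, $\alpha_v$ with the following property. For every choice of increments and tests, there is a triangular system* (1) *with $f_0(0)=0$ such that* (a) *and* (b) *hold for each configuration $(v,s_0,c)$ and the initial state*

$$p=(0,\ a_vs_0^2,\ 0,\ \alpha_vs_0^D,\ c,\ 0). \tag{2}$$

(a) *Each infinite run from $(v,s_0,c)$ whose duration is at most $T$ and whose counters tend to zero generates a control that steers $p$ to the origin in time $T$. No other control does so. During a step, the generated control takes the values $1,-1,1$ on three successive intervals, and after the run it is zero. The first state coordinate has derivative $u$, vanishes at the start of each step, and is bounded in absolute value during the step by its duration.*

(b) *There is $K$, depending only on the system, with the following property. Let $c=s_0^Dn$, where $n\in Z^4$ and $1/s_0\ge2+|n|$. Let $m$ be a positive integer or $\infty$. Suppose that no finite run of at most $m$ steps from $(v,s_0,c)$ visits an endpoint of an edge with $\rho_e<1$. Then $|z(1)|\ge s_0^K$ for every control with $\operatorname{Var}u\le m$.*

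*Proof.* **The system.** Write $z=(x,a,\gamma,\mu,c,w)$ and put $b=x^2-a$. The first two equations are

$$\dot x=u,\qquad \dot a=(u-1)x. \tag{3}$$

Then $\dot b=(u+1)x$. Thus $a$ is constant when $u=1$, and $b$ is constant when $u=-1$. Homogeneity always refers to weight $1$ for $x$ and weight $2$ for $a$ and $b$.

Let the $a_v$ be distinct primes. For each edge choose rationals $\xi_e,\xi'_e\ge4$ and $b_e\ge2$ such that

$$\xi_e^2=a_{e^-}+b_e,\qquad (\xi'_e)^2=\rho_e^2a_{e^+}+b_e .$$

To do so, put $d=a_{e^-}-\rho_e^2a_{e^+}$, which is nonzero, and take $\xi_e=(r+d/r)/2$ and $\xi'_e=(r-d/r)/2$ with $r$ a large rational. We call the points

$$(x,a,b)=(\xi_e,\ a_{e^-},\ b_e)\qquad\text{and}\qquad(x,a,b)=(-\xi'_e,\ \rho_e^2a_{e^+},\ b_e)$$

the *entry* and the *exit* of $e$. These are the *junctions* $j=(x_j,a_j,b_j)$. By taking the $b_e$ successively larger, we make the $2|\mathcal E|$ ratios $\theta_j=b_j/a_j$ distinct. Set

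$$D=4|\mathcal E|-1,\qquad \ell_e=2(\xi_e+\xi'_e),\qquad G=\prod_j(b-\theta_ja).$$

The polynomial $G$ is homogeneous of degree $D+1$.

Let $\alpha_v$ and $\beta_e$ be nonzero rationals, to be fixed below. By Lagrange interpolation, the product of $x$ and a form of degree $2|\mathcal E|-1$ in $(a,b)$ can take arbitrary values at the junctions. Hence there are a scalar polynomial $M$ and a vector polynomial $W$, homogeneous of degree $D$ and with rational coefficients, such that

$$(M,W)=(\beta_e-\alpha_{e^-},\ \Delta_e)\ \text{ at the entry of }e,\qquad (M,W)=(\beta_e-\rho_e^D\alpha_{e^+},\ 0)\ \text{ at its exit}.$$

Regard $G,M,W$ as polynomials in $(x,a)$. Let $\mathcal D=\partial_x+2x\partial_a$, which is differentiation in $x$ with $b$ fixed. The remaining equations are

$$\frac{d}{dt}(\gamma,\mu,c)=\frac{1-u}{2}\,\mathcal D(G,M,W),\qquad \dot w=(1+u)P_++(1-u)P_-, \tag{4}$$

where

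$$P_+=\prod_{v\in\mathcal V}\Big[\gamma^2+\big(a_v^D\mu^2-\alpha_v^2a^D\big)^2+\sum_{i\in\Gamma_v}c_i^2\Big],$$

$$P_-=\prod_{e\in\mathcal E}\Big[(\gamma+G)^2+\big(b_e^D(\mu+M)^2-\beta_e^2b^D\big)^2\Big].$$

This system is triangular, $f_0(0)=0$, and $w$ never decreases. If $G=0$ and $(x,a)\ne0$, then $a>0$, $x\neq0$, and exactly one factor of $G$ vanishes. Since $\mathcal D(b-\theta_ja)=-2\theta_jx$,

$$G\ \text{and}\ \mathcal DG\ \text{have no common zero other than}\ (x,a)=0. \tag{5}$$

**Tracks and their crossings.** In this paragraph we ignore $w$. The quantities $(a,\gamma,\mu,c)$ are constant when $u=1$, and $(b,\gamma+G,\mu+M,c+W)$ are constant when $u=-1$. We call them the *invariants* of these two motions. Since $D$ is odd, the zero sets of $P_+$ and $P_-$ are the unions of the *rising* and *falling tracks*

$$\Lambda_+(v,s,\bar c):\quad a=a_vs^2,\quad \gamma=0,\quad \mu=\alpha_vs^D,\quad c=\bar c,$$

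$$\Lambda_-(e,s,\bar c):\quad b=b_es^2,\quad \gamma+G=0,\quad \mu+M=\beta_es^D,\quad c+W=\bar c .$$

Here $s$ is any real number, and on a rising track $\bar c$ must pass the tests of $v$. Each track is a curve parametrized by $x\in R$.

Suppose that $\Lambda_+(v,s,\cdot)$ and $\Lambda_-(e,s',\cdot)$ meet. Then $G=0$ at the common point. Either $x=a=s=s'=0$, or

$$(x,a,b)=(rx_j,\ r^2a_j,\ r^2b_j)$$

for some junction $j$ and some $r\ne0$. In the second case, the numbers $\sigma=s/r$ and $\sigma'=s'/r$ satisfy

$$\sigma=\pm(a_j/a_v)^{1/2},\qquad \sigma'=\pm(b_j/b_e)^{1/2},\qquad \beta_e(\sigma')^D-\alpha_v\sigma^D=M(j). \tag{6}$$

As $v$, $e$, $j$ and the signs vary, (6) gives finitely many linear equations in the unknowns $\alpha,\beta$. Such an equation is an identity only when $\sigma'=1$ and one of the following holds:

* $j$ is the entry of $e$, $v=e^-$ and $\sigma=1$;
* $j$ is the exit of $e$, $v=e^+$ and $\sigma=\rho_e$.

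Choose nonzero rational $\alpha_v,\beta_e$ that violate all the other equations. We also require the numbers $\alpha_v^2/a_v^D$ to be distinct, and likewise the numbers $\beta_e^2/b_e^D$. These conditions exclude only finitely many hyperplanes.

A track with $s\ne0$ now determines its labels. Moreover, for $s\ne0$ the track $\Lambda_-(e,s,\bar c)$ has at most two crossings with rising tracks, namely with

$$\Lambda_+(e^-,s,\bar c-s^D\Delta_e)\ \text{ at }x=\xi_es,\qquad \Lambda_+(e^+,\rho_es,\bar c)\ \text{ at }x=-\xi'_es. \tag{7}$$

Each crossing is present exactly when the corresponding tests are passed.

**Proof of (a).** For a step along $e$ at scale $s$, let $x$ move with unit speed from $0$ up to $\xi_es$, down to $-\xi'_es$, and up to $0$. By (7), this keeps $w=0$ and joins the points (2) of the two configurations. If an infinite run has finite duration, its scales tend to zero. If its counters also tend to zero, the trajectory reaches the origin, where $u=0$ keeps it.

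Conversely, let $u$ steer $p$ to the origin. Then $\dot w=0$ almost everywhere. Near a time at which $P_->0$ we have $u=1$, and near a time at which $P_+>0$ we have $u=-1$.

Consider a time at which $P_+=P_-=0$ and $(x,a)\ne0$. Then $G=0$, so (4) and (5) show that $\gamma$ is monotone nearby. Its zeros there form an interval, possibly a point, on which $\dot\gamma=0$ forces $u=1$. Outside this interval $P_+>0$, and so $u=-1$. Thus every component $I$ of the set $\{t:(x(t),a(t))\ne0\}$ is a locally finite union of arcs on rising and falling tracks.

At both ends of $I$ we have $x=0$. An arc with $s=0$ could not end in a switch inside $I$. It would therefore fill $I$, which is impossible because $x$ is strictly monotone on an arc. On every other arc, $a$ or $b$ is a positive constant. Hence infinitely many arcs, with scales tending to zero, accumulate at each end of $I$ where $(x,a)=0$. At the initial time $b<0$, so $P_->0$ and the first arc is rising. It follows that every falling arc joins the two crossings in (7).

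By (7), the sign of $s$ is constant on $I$. If it is negative, the edges are traversed backward and $|s|$ never decreases, which is impossible at the right end of $I$. So $s$ is positive, the edges are traversed forward, and $s$ never increases. The left end of $I$ must then be the initial time.

Consequently there is only one component, and on it $u$ is generated by an infinite run. Afterward $x=a=0$, so $u=0$ and the state is constant. Since the final state is the origin, the counters of the run tend to zero.

**Proof of (b).** Put $T=1/s_0\ge2$. Multiply time by $T$, and divide $x,a,\gamma,\mu,c$ by $s_0,s_0^2,s_0^{D+1},s_0^D,s_0^D$ respectively. Redefine $w$ by (4), with $w(0)=0$. By homogeneity, we obtain a trajectory on $[0,T]$ that starts at the point of $(v,1,n)$. Each factor of $P_\pm$ is a sum of squares of polynomials that are homogeneous under this scaling. Hence the old $w(1)$ is at least $T^{-C}$ times the new $w(T)$. It suffices to find $K_0$ such that, for the new trajectory,

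$$w(T)\le\varepsilon:=T^{-K_0}\qquad\text{implies}\qquad x(T)^2+|a(T)|>1. \tag{8}$$

Assume the first inequality. Let $t_*$ be the first time at which $x^2+|a|=1$, or $t_*=T$ if there is none. By triangularity, the state and its derivative are bounded by $T^C$, and the trajectory depends on $u\in L^1$ with Lipschitz constant $T^C$.

Call a quantity *negligible* if it is bounded by $T^C\varepsilon^\vartheta$, where $C$ and $\vartheta>0$ depend only on the system. Fixed roots of negligible quantities are negligible, as are their products with $T^C$. Only finitely many such bounds occur below, so a large $K_0$ makes all of them smaller than any prescribed constant.

*Step 1: approximation by a bang-bang control.* The function $\min(P_+,P_-)$ is $T^C$-Lipschitz in time and has integral at most $\varepsilon$. It is therefore uniformly negligible. Since $P_+\ge\gamma^{2|\mathcal V|}$ and $P_-\ge(\gamma+G)^{2|\mathcal E|}$, there is a negligible $\eta\ge\varepsilon^{1/(4|\mathcal V|)}$ such that

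$$\min(|\gamma|,|\gamma+G|)\le\eta\quad\text{on }[0,T]. \tag{9}$$

Let $\Omega=\{t\le t_*:|\gamma(t)|\le\eta\}$. Put $\tilde u=1$ on $\Omega$ and $\tilde u=-1$ on the rest of $[0,t_*]$. Off $\Omega$ we have $P_+\ge\varepsilon^{1/2}$, so the integral of $1+u$ there is at most $\varepsilon^{1/2}$.

By (5) and homogeneity, $|G|+|\mathcal DG|$ is bounded away from zero on the set $x^2+|a|\geq1$. We can therefore divide $[0,t_*]$ into at most $T^C$ intervals, on each of which either $|G|\ge c_0$ throughout or $|\mathcal DG|\ge c_0$ throughout. Here $c_0>0$ depends only on the system.

On an interval of the first kind, (9) and connectedness show that $\Omega$ contains all of the interval or none of it. If it contains all of it, then $P_-\ge(c_0/2)^{2|\mathcal E|}$ there, and the integral of $1-u$ is at most $C\varepsilon$. On an interval of the second kind, $\gamma$ is monotone. So $\Omega$ meets it in a subinterval, over which the integral of $1-u$ is at most $4\eta/c_0$ by (4).

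Thus $\tilde u$ has at most $T^C$ arcs, and $\|u-\tilde u\|_{L^1(0,t_*)}$ is negligible. The two trajectories differ negligibly on $[0,t_*]$, and we now follow that of $\tilde u$. Its final value of $w$ is bounded by a negligible number $\varepsilon_1>0$.

*Step 2: a sequence of tracks.* Call an arc *long* if its length is at least $\varepsilon_1^{1/2}$. The other arcs have negligible total length. On a long arc with $\tilde u=\pm1$, the constant $P_\pm$ is at most $\varepsilon_1^{1/2}$, so one of its factors is negligible. The invariants of the arc then differ negligibly from those of a track. For a rising arc, define $s$ by $\mu=\alpha_vs^D$, set the tested counters to zero, and use the Hölder continuity of the real $D$-th root. The falling case is the same.

Let $\Lambda_1,\Lambda_2,\ldots$ be these tracks in order, and let $\Lambda_0=\Lambda_+(v,1,n)$. At the end of the $i$-th long arc, or at time zero if $i=0$, the equations of both $\Lambda_i$ and $\Lambda_{i+1}$ hold with negligible error. Suppose that the scale of $\Lambda_i$ lies in $[1/2,2]$. There are two cases.

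If the tracks have the same direction, compare the ratios $\alpha_v^2/a_v^D$ or $\beta_e^2/b_e^D$. The tracks must have the same vertex or edge, and their scales and counters then differ negligibly.

If the directions are opposite, then $G$ is negligible, and hence so is $b-\theta_ja$ for some $j$. One of $a,b$ lies in a fixed compact subset of $(0,\infty)$, and therefore both do. With $r=x/x_j$, the point $(x,a,b)$ differs negligibly from $(rx_j,r^2a_j,r^2b_j)$, and $|r|$ is bounded above and away from zero. So (6) holds with negligible error. Each of the finitely many excluded equations fails by a fixed margin, and only the identities remain. The two tracks and the value of $x$ are thus related as in (7), up to negligible errors.

In both cases the errors have a common negligible bound $\delta$ that does not depend on $i$.

*Step 3: rounding to a run.* We claim, by induction on $i$, that the scale of $\Lambda_i$ is within $i\delta$ of $1$ and its counters are within $Ci^2\delta$ of an integer vector. Both bounds are negligible, since $i\le T^C$. We also claim that each rising track, after rounding, gives a configuration reached from $(v,1,n)$ in at most $m$ steps.

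Every edge at the vertex of such a configuration has factor $1$. The two error bounds therefore follow from Step 2, up to and including the next rising track. The rounded counters of that track pass its tests, because the tested counters are exactly zero.

Between two rising tracks, the falling tracks all belong to one edge $e$, and $x$ increases only negligibly while they are followed. So the trajectory cannot join them at the exit of $e$ and leave at its entry. If it joins and leaves at the same junction, the rounded configuration is unchanged. If it joins at the entry and leaves at the exit, the rounded configuration makes a step along $e$.

Suppose that $q\geq1$ steps have been made. Then there are $2q$ successive time intervals on which $x$ alternately rises and falls by at least $3$. Since $\|u-\tilde u\|_{L^1}<1$, these intervals alternately contain sets of positive measure on which $u>1/2$ and $u<-1/2$. Hence $q\le2q-1\le\operatorname{Var}u\le m$. This completes the induction.

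The last track has scale negligibly different from $1$, and its equations hold at $t_*$ with negligible error. Since $a_v,b_e\ge2$, the trajectory of $u$ satisfies $x^2+|a|\ge\max(a,b)>1$ at $t_*$. Thus $t_*=T$ and (8) holds. ∎

## 3. Minimum time.

We now fix the system used in the rest of the paper. Its graph is built from two Turing machines, using the classical representation of a tape by counters [15]. We describe the counters through $n=c/s^D$. An edge with factor $1$ adds $\Delta_e$ to $n$. An edge with factor $1/L$ and zero increment multiplies $n$ by $L^D$. Factors equal $1$ unless stated otherwise.

A *transfer* from counter $i$ to counter $j$ is a cycle of two edges, one turn of which subtracts $d\geq1$ from $n_i$ and adds $d'\geq0$ to $n_j$. For each $r$ in a prescribed subset of $\{0,\ldots,d-1\}$, an edge leaves the first vertex of the cycle, subtracts $r$ from $n_i$, and ends at a vertex that tests $n_i=0$. These are the only tests in the graph.

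Suppose that the cycle is entered with $n_i=dq+r$, where $q\ge0$ and $r$ is in the subset. Then it can be left in exactly one way: after $q$ turns, by the edge for $r$. The only other infinite continuation stays in the cycle and has infinite duration. The numbers $d$ and $d'$ enter only through the increments, so they may depend on $D$.

Counter $n_4$ is a scratch counter, equal to zero between operations. A transfer to it and back multiplies a counter by a constant, or divides it by a constant and branches on the remainder. A transfer with $d'=0$ clears a counter. Store the two halves of a Turing tape in $n_1$ and $n_2$, in a base equal to the size of the alphabet, with blank $0$ and the least significant digits next to the head. A move of the machine is then a fixed combination of these operations and additions of constants. There is only one run that leaves every transfer it enters, and we call it the *proper run*. On a tape of length $S$, it uses $2^{O(S)}$ steps for each move.

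**The first machine.** Its input is a program $\pi$ for a fixed universal machine. The program prints, in unary, a finite or infinite sequence of nonnegative integers $j_1,j_2,\ldots$. Besides ordinary moves, our machine has four instructions, each attached to a single one of its states:

* *set* changes $n_3$ from $0$ to $1$;
* *tick* multiplies $n_3$ by an integer $L$;
* *clear* returns $n_3$ to $0$;
* *shrink* follows an edge with factor $1/L$ and zero increment, and then divides $n_1$ and $n_2$ by $L^D$.

The machine works in rounds $m=0,1,2,\ldots$. In round $m$ it simulates one more move of the universal machine, if that machine has not halted. If this move completes the printing of a number $j$, necessarily $j\le m$, it executes *set*, then $m-j$ *ticks*, then *clear*. Every round ends with *shrink*.

Round $m$ can be performed with $O(|\pi|+m+1)$ tape cells and polynomially many moves. So there is an integer $L_0\ge2$, independent of $L$ and $D$, such that $L_0^{|\pi|+m+1}$ bounds both the integers that encode the tape and the number of steps of the round outside *tick* and *clear*. We take $L=2L_0$.

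**The second machine.** This is a deterministic machine that decides a fixed PSPACE-complete language in polynomial space. On rejection it goes to a vertex with no outgoing edge. On acceptance it clears $n_1$ and $n_2$ and enters a final cycle of two edges with factors $1/2$ and zero increments.

Apply Theorem 1 to the disjoint union of the two graphs. The graph and its factors determine $D$, and the increments are fixed afterward. From now on, (1) denotes the resulting system. Let $\mathcal T(p)\in[0,\infty]$ be the minimum time needed to steer $p$ to the origin.

The reachable sets of (1) are compact, because the control enters affinely and ranges over a compact interval. We need the following standard approximation, which uses sum-up rounding [19].

LEMMA 1. *Let $h=T/N$. The minimum of $|z(T)|^2$ over all controls differs by at most $Ch$ from its minimum over step controls with values $\pm1$ on the mesh. The same holds if, for these step controls, $z(T)$ is replaced by Euler's approximation with every iterate rounded to the grid $h^2Z^9$. The constant $C$ can be computed from bounds on $|p|$ and $T$.*

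*Proof.* Given $u$, choose the values of a step control $\bar u$ successively so that $|\int_0^t(u-\bar u)|\le h$ at the mesh points. The bound $2h$ then holds for all $t$. Integration by parts gives $\int_0^tf_1(z)(u-\bar u)=O(h)$, and Gronwall's inequality shows that the two trajectories differ by $O(h)$. Euler's method with rounding has local error $O(h^2)$ for $\bar u$. By triangularity, all trajectories and iterates lie in a ball whose radius can be computed, and the constants follow from this radius. ∎

THEOREM 2. (a) *The positive finite values of $\mathcal T$ at rational points are exactly the positive left-computable numbers. For each such number $\omega$ there is a rational $p$, with $|p|\le1$ and $\mathcal T(p)=\omega$, such that for every $T\ge\omega$ exactly one control steers $p$ to the origin in time $T$. This control equals $\pm1$ on $[0,\omega)$, its switching times form a sequence increasing to $\omega$, and it vanishes after $\omega$.*

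(b) *No algorithm decides, for rational $p$ with $|p|\le1$, whether $\mathcal T(p)\le1$. The same is true of the question whether $\mathcal T(p)<\infty$.*

*Proof.* The origin is an equilibrium for $u=0$. Hence a rational $T>0$ satisfies $T<\mathcal T(p)$ exactly when the minimum of $|z(T)|^2$ is positive. For rational $p$, Lemma 1 lets us enumerate these numbers $T$. Every positive finite value of $\mathcal T(p)$ is therefore left-computable.

For the converse, start the first machine on $\pi$ at a rational scale $s_0$. Round $m$ begins at scale $s=s_0L^{-m}$. A *tick* applied to $n_3=Y$ lasts $s(\kappa_1Y+O(1))$, and a *clear* lasts $s(\kappa_2Y+O(1))$, where $\kappa_1,\kappa_2$ are fixed positive rationals. Put $\kappa=\kappa_1/(L-1)+\kappa_2$. If $j$ is printed in round $m$, these instructions together last

$$s_0L^{-m}\big(\kappa L^{m-j}+O(m+1)\big).$$

Consequently, the duration of the proper run is

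$$s_0\Big(\Theta(\pi)+\kappa\sum_iL^{-j_i}\Big),\qquad \Theta(\pi)=\sum_{m\ge0}\Theta_m(\pi). \tag{10}$$

Here $\Theta_m(\pi)$ is a rational that can be computed by simulating round $m$, and $|\Theta_m(\pi)|\le CL_0^{|\pi|}2^{-m}$. In particular, $\Theta(\pi)$ is computable uniformly in $\pi$, whatever $\pi$ prints.

For fixed $\pi$, we have $|n|=O(L^m)$ in round $m$. Since $D\ge3$, the counters $c=s^Dn$ tend to zero. Every other infinite run has infinite duration. By Theorem 1(a), the number (10) equals $\mathcal T(p)$ for the point (2), and when it is finite the steering control is unique and has the stated form.

Let $\omega>0$ be left-computable, and fix a rational $\omega_0\in(0,\omega)$. From any $\pi$ we can compute a rational $s_0=s_0(\pi)>0$ so small that $s_0|\Theta(\pi)|<\omega_0$ and $|p|\le1$. The number

$$r(\pi)=\frac1\kappa\Big(\frac{\omega}{s_0(\pi)}-\Theta(\pi)\Big)$$

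is positive. Uniformly in $\pi$, we can compute a nondecreasing sequence of rationals $r_q\ge0$ with limit $r(\pi)$.

Consider the program that, for $q=0,1,2,\ldots$, prints $q$ as often as it can while keeping $\sum_iL^{-j_i}\le r_q$. Its total sum is $r(\pi)$, and its text can be computed from $\pi$. By the recursion theorem, some $\pi$ prints the same sequence as the program computed from it. For this $\pi$, the duration (10) equals $\omega$. This proves (a).

Given any Turing machine, let $\pi$ print nothing until that machine halts, and then print $0$ forever. Compute $s_0$ with $s_0|\Theta(\pi)|<1$ and $|p|\le1$. By (10), $\mathcal T(p)<1$ if the machine never halts, and $\mathcal T(p)=\infty$ if it halts. This proves (b). ∎

## 4. Euler's method.

Throughout this section, $\omega\in(0,1)$ is left-computable but not computable. The point $p$ and the control $u^*$ on $[0,1]$ are those of Theorem 2(a), with $u^*$ taken right-continuous. The mesh spacing is $h=1/N$.

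Consider first the minimum energy problem

$$\text{minimize }\int_0^1u^2\,dt\quad\text{subject to (1)},\quad z(0)=p,\quad z(1)=0 .$$

Its only admissible control is $u^*$, so its value is $\omega$. Let $V_N$ be the value of its Euler discretization, with the endpoint constraint relaxed to $|z_N|^2\le h$.

COROLLARY. *The values $V_N$ converge to $\omega$, but there is no computable rate that bounds $|V_N-\omega|$ for all large $N$.*

*Proof.* The cell averages of $u^*$ give $|z_N|=O(h)$, as in Lemma 1, and their cost is at most $\omega$. So $V_N\le\omega$ for large $N$. Any weak $L^2$ limit of feasible step controls steers $p$ to the origin, and therefore equals $u^*$. Weak lower semicontinuity gives $\liminf V_N\ge\omega$. Each finite $V_N$ can be computed from $N$ by quantifier elimination over the reals. A computable rate would thus make $\omega$ computable. ∎

The endpoint constraint in this example is degenerate. We now remove it and impose coercivity. Add a scalar state $y$ and consider

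$$
\begin{aligned}
&\text{minimize }\int_0^1\big[(u^3-u)^2+2z^Tf(z,u)\big]\,dt\\
&\text{subject to }\ \dot z=f(z,u),\quad \dot y=u^2,\quad u(t)\in[-1,1],\quad z(0)=p,\quad y(0)=0 .
\end{aligned}\tag{11}
$$

This problem has the form studied in [12]. Apart from the constant $-|p|^2$, its cost is

$$\int_0^1(u^3-u)^2\,dt+|z(1)|^2. \tag{12}$$

We recall the hypotheses of [12]. Let $H$ be the Hamiltonian. Let $A_i,B_i$ be the derivatives of the dynamics with respect to the state and the control, and let $Q_i,S_i,R_i$ be the state, mixed and control second derivatives of $H$. All are evaluated along the solution at $t_i=ih$. Coercivity holds if there is $\alpha>0$, independent of $N$, such that

$$R_i\ge\alpha\qquad\text{and}\qquad\sum_{i=0}^{N-1}\big(\zeta_i^TQ_i\zeta_i+2\zeta_i^TS_i\nu_i+R_i\nu_i^2\big)\ge\alpha\sum_{i=0}^{N-1}\nu_i^2 \tag{13}$$

whenever $\zeta_{i+1}=\zeta_i+h(A_i\zeta_i+B_i\nu_i)$ and $\zeta_0=0$. For smooth data, if (13) holds and $u^*$ is Riemann integrable, then [12, Theorem 2] gives for large $N$ a discrete local minimizer with mesh-point error $O(h+\tau(u^*;h))$. Here $\tau(u^*;h)$ is the integral over $t\in[0,1]$ of the oscillation of $u^*$ on $[t-h/2,t+h/2]\cap[0,1]$.

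THEOREM 3. *The control $u^*$ is the unique solution of* (11). *It is Riemann integrable, and* (13) *holds with $\alpha=1$ for all sufficiently large $N$. Nevertheless:*

(a) *No algorithm, given a rational $\delta>0$, returns a rational within $\delta$ of the terminal state coordinate $y^*(1)$. No algorithm returns a rational step function within $\delta$ of $u^*$ in $L^1$.*

(b) *Neither $\tau(u^*;1/N)$ nor*

$$E_N=\inf\{\|u^*-v\|_{L^1}:\operatorname{Var}v\le2N\}$$

*is bounded by a computable rate.*

Every admissible step control with $N$ pieces has variation at most $2N$. So (b) applies to the $L^1$ error of Euler's method on any mesh, whichever discrete solution is selected.

*Proof.* The cost (12) is nonnegative and vanishes at $u^*$. Any other control of zero cost would steer $p$ to the origin, contrary to Theorem 2. The discontinuities of $u^*$ are countable, so it is Riemann integrable.

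The Hamiltonian is

$$H=(u^3-u)^2+(\lambda+2z)^Tf(z,u)+\lambda_yu^2 .$$

Since $z^*(1)=0$, the adjoint equation with zero terminal value has the solution $\lambda^*=-2z^*$, $\lambda_y^*=0$. The variable $y$ enters neither $H$ nor $f$, so we may omit its component in (13). Then

$$Q_i=2(A_i+A_i^T),\qquad S_i=2B_i,\qquad R_i=2\big(3u^*(t_i)^2-1\big)^2\ge2,$$

where we used $u^*(t_i)\in\{-1,0,1\}$. Put $d_i=A_i\zeta_i+B_i\nu_i$. Since $|\zeta_{i+1}|^2-|\zeta_i|^2=2h\zeta_i^Td_i+h^2|d_i|^2$, the sum in (13) equals

$$\sum_i\big(4\zeta_i^Td_i+R_i\nu_i^2\big)=\frac2h|\zeta_N|^2-2h\sum_i|d_i|^2+\sum_iR_i\nu_i^2 .$$

The discrete Gronwall inequality gives $\sum|d_i|^2\le C\sum\nu_i^2$. The sum is therefore at least $(2-Ch)\sum\nu_i^2$, which proves (13).

Part (a) follows from the identities $y^*(1)=\|u^*\|_{L^1}=\omega$.

For (b), let step $q$ of the proper run begin at time $T_q$ with scale $s_q$. These rationals can be computed from $q$, and $T_q\uparrow\omega$, $s_q\downarrow0$. On $[T_q,\omega)$ we have $|u^*|=1$. The first coordinate $x$ satisfies $\dot x=u^*$ and $|x|\le Cs_q$ there, and it vanishes at both ends. Integration by parts gives, for any $v$ of bounded variation,

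$$\omega-T_q=\int_{T_q}^\omega u^*(u^*-v)\,dt+\int_{T_q}^\omega\dot x\,v\,dt\le\|u^*-v\|_{L^1}+Cs_q\operatorname{Var}v .$$

Thus $0\le\omega-T_q\le E_N+2CNs_q$. If $E_N$ were bounded by a computable rate, we could approximate $\omega$ to any prescribed accuracy by choosing first $N$ and then $q$. Finally, sampling $u^*$ at the cell midpoints shows that $E_N\le\tau(u^*;1/N)$. ∎

Theorem 3 is consistent with [12], which proves that a nearby discrete local minimizer exists but does not identify it among the others. Nonconvexity in $u$ is used here. The Hamiltonian has three minimizers, and the relaxation of (11) has further solutions, which mix the values $\pm1$ after time $\omega$.

## 5. Methods of higher order.

We now let $p$ vary in the unit ball and ask only for the optimal value. Define

$$V(p)=\min\{|z(1)|^2:\ z\text{ solves (1)},\ z(0)=p\}.$$

The running cost in (12) vanishes for controls with values $\pm1$. By Lemma 1, $V(p)$ is therefore also the infimum of (12).

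THEOREM 4. (a) *Given a rational $p$ with $|p|\le1$ and an integer $k$ in unary, one can approximate $V(p)$ within $2^{-k}$ in polynomial space. This task is PSPACE-hard. It can therefore be done in polynomial time if and only if* P = PSPACE.

(b) *There is $K'$ such that, for every integer $m\ge2$, some rational $p$ with $|p|\le1$ satisfies $V(p)=0$, while*

$$|z(1)|^2\ge m^{-K'}\qquad\text{for every control with }\operatorname{Var}u\le m .$$

*Proof.* Apply Lemma 1 with a dyadic $h$ of order $2^{-k}$. The rounded Euler iterates and the step index occupy $O(k)$ bits. A nondeterministic machine can guess the signs one at a time, keep only the current iterate, and compare the final value of $|z_N|^2$ with a threshold. Savitch's theorem and bisection give the approximation in polynomial space.

For hardness, start the second machine on a word of length $l$. It uses polynomially many tape cells and halts, so its proper run makes at most $2^{\mathrm{poly}(l)}$ steps before rejecting or entering the final cycle. Take $s_0=2^{-q(l)}$, where $q$ is a sufficiently large fixed polynomial with integer coefficients. Then $1/s_0\ge2+|n|$, the point (2) lies in the unit ball, and the proper run, including the final cycle, lasts at most $1$. The point can be written down in polynomial time.

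If the word is accepted, Theorem 1(a) gives $V(p)=0$. If it is rejected, no run reaches the final cycle, which contains the only edges of this component with factor less than $1$. Theorem 1(b) with $m=\infty$ then gives

$$V(p)\ge2^{-2Kq(l)} .$$

Polynomially many digits of $V(p)$ distinguish the two cases. This proves (a).

For (b), start at the transfer that clears $n_1$ after acceptance. Take $n=(m,0,0,0)$ and $s_0=1/(C_1m)$, where $C_1$ is a large fixed integer. The proper run lasts at most $Cms_0\le1$, so $V(p)=0$. Every run needs more than $m$ steps to reach the final cycle. By Theorem 1(b), $|z(1)|\ge(C_1m)^{-K}$ whenever $\operatorname{Var}u\le m$. ∎

An admissible control that consists of at most $N$ polynomial pieces of degree at most $N$ has variation at most $4N^2$. By Theorem 4(b), the best control of this kind exceeds the optimal cost by at least $(4N^2)^{-K'}$ for some initial state in the unit ball, which may depend on $N$. Hence, for this fixed polynomial problem, no choice of meshes and degrees gives spectral convergence uniformly in the initial state.

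The polynomials in (1) have very large degree, and we have not tried to minimize the degree or the dimension. The results concern this system and the classes of problems that contain it. They make no assertion about generic data.
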